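# How Many Graph Cuts Does a Cooperative Cut Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative segmentation energies apply a concave discount to each of $\ell$ edge classes. They are usually minimized by a sequence of standard graph cuts. For algorithms that reweight whole classes, we determine the exact exponential rate of the number of cuts needed for every approximation factor $\alpha>1$.

For the unthresholded square-root discount, the number is $(1-\alpha^{-2})^{-\ell/2}$, up to factors polynomial in $\ell$ and a logarithmic number of preliminary cuts. It is attained by dividing the class weights by the squared coordinates of a random, rotationally symmetric vector. We also find the exact rate for every power discount and for the logarithm. The logarithm has rate $(1-\alpha^{-1})^{-\ell}$, which is the worst among all concave discounts.

Under the randomized Strong Exponential Time Hypothesis, we prove lower bounds for arbitrary algorithms as well. For the square root and the logarithm, these match the exponent up to an absolute constant for each fixed $\alpha$, and the constant tends to one as $\alpha\to1$.

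## 1 Introduction

Jegelka and Bilmes [1] counter the shrinking bias of graph cuts by grouping similar edges into classes and discounting the weight cut from each class. Their experiments use about ten classes and a thresholded square root, and they suggest other roots and the logarithm as alternatives. They minimize the energy by repeated graph cuts. This works well on images, but the guaranteed factor can grow with the length of the optimal boundary.

For general submodular edge costs given by an oracle, a polynomial factor is unavoidable [2]. Having few classes changes the picture. If each discount has two linear pieces, then $2^\ell$ graph cuts find the optimum [3]. For general concave discounts there are approximation schemes [4, 5, 6, 7]. The scheme of Iyer and Bilmes [4] reaches a factor $1+\varepsilon$ with roughly $(\varepsilon^{-1}\log W)^\ell$ cuts, where $W$ is the range of the class weights. With ten classes this is far too many to run. What, then, is the true price of a guarantee?

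All these methods minimize linear upper bounds on the energy, and differ in which bounds they try. We show that it is best to draw the bound at random, from a distribution that depends on the discount. For the square root, the right distribution has a useful symmetry: its chance of success does not depend on how the optimal cost is divided among the classes. A dual distribution on cuts shows that nothing better is possible by reweighting classes, even adaptively. We then use this dual distribution as an error-correcting code to obtain lower bounds for algorithms that see the entire graph.

We first fix notation and state the results. Section 2 describes the linear bounds, Section 3 the algorithm, and Section 4 the lower bounds.

### 1.1 Preliminaries, notation and definitions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with two terminals, nonnegative edge weights $w$, and classes $S_1,\dots,S_\ell\subseteq\mathcal E$. A further set $S_0$ holds the undiscounted edges, such as those encoding the data term. A *cut* is a set of edges separating the terminals. Its *profile* is the vector $t$ with $t_i=w(C\cap S_i)$, and its cost is

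$$E(C)=E(t)=t_0+\sum_{i=1}^{\ell}g_i(t_i).\tag{1}$$

Each *discount* $g_i$ is continuous, concave and nondecreasing on $[0,\infty)$, with $g_i(0)=0$. We write $t^*$ for the profile of an optimal cut and $E^*$ for its cost. A cut is *$\alpha$-approximate* if it costs at most $\alpha E^*$.

A *class-wise graph cut* takes slopes $\lambda\in[0,\infty)^\ell$. It returns a cut minimizing $t_0+\sum_i\lambda_it_i$, together with its profile. This is one standard min-cut computation.

The *discount of order $a$* is $t^a$ for $0<a<1$, and $\ln(1+t)$ for $a=0$. For $0<a<1$, let $b_a(\alpha)$ be the solution $b>1$ of

$$\Big(1-\frac1b\Big)^{1-a}\Big(1+\frac{1-a}{ab}\Big)^{a}=\frac1\alpha .\tag{2}$$

The left side increases from $0$ to $1$, so the solution is unique. We define $b_0$ by the limit $a\to0$. Thus

$$b_0(\alpha)=\frac{1}{1-\alpha^{-1}},\qquad b_{1/2}(\alpha)=\frac1{\sqrt{1-\alpha^{-2}}}.$$

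The *randomized Strong Exponential Time Hypothesis* (SETH) says that there is no $\delta>0$ such that, for every $k$, $k$-SAT on $n$ variables has a bounded-error algorithm with running time $O(2^{(1-\delta)n})$.

### 1.2 Results

The upper bounds count min-cut computations and treat real arithmetic and sampling as exact. The classes may overlap.

**Theorem 1 (Algorithm).** *For $\alpha>1$, an $\alpha$-approximate cut can be found with probability at least $2/3$ by $O(\log|\mathcal E|)$ preliminary min-cuts followed by $N$ class-wise graph cuts, where*

1. *$N=O(\ell^2\,b_0(\alpha)^\ell)$ for arbitrary discounts;*
2. *$N=O(\ell^{3/2}\,b_{1/2}(\alpha)^\ell)$ if all discounts are $\sqrt t$;*
3. *$N=O((b_a(\alpha)+\eta)^\ell)$ if all discounts are $t^a$, for fixed $a\in(0,1)$, $\alpha$ and $\eta>0$.*

*The constants in parts 1 and 2 are absolute.*

A *class-wise algorithm* accesses the instance only through class-wise graph cuts, with ties broken arbitrarily, and outputs one of the returned cuts. It may be adaptive and randomized.

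**Theorem 2 (Exact optimality of the bases).** *Let $0\le a<1$, $\alpha>1$ and $\ell\ge1$. Suppose a class-wise algorithm is $\alpha$-approximate with probability $2/3$ on all instances with $\ell$ disjoint classes and the discount of order $a$. Then it needs $\Omega(b_a(\alpha)^\ell/\ell)$ graph cuts, with an absolute constant, even if it is told $E^*$ within a factor of two.*

**Theorem 3 (Arbitrary algorithms).** *Assume randomized SETH, and fix $0\le a<1$ and $\alpha>1$. Suppose a bounded-error algorithm finds $\alpha$-approximate cuts in time $B^\ell\cdot\mathrm{poly}(\text{input size})$ for disjoint classes, rational weights and the discount of order $a$. Then*

$$B\ \ge\ b_a(\alpha')^{(\alpha'-\alpha)/(\alpha'-1)}\qquad\text{for every }\alpha'>\alpha.\tag{3}$$

*This holds on series-parallel graphs, and on 4-neighbor pixel grids in which some inter-pixel edges are undiscounted.*

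**Corollary 4.** *In Theorem 3, $B\ge b_{1/2}(\alpha)^{1/8}$ for the square root and $B\ge b_0(\alpha)^{1/4}$ for the logarithm. As $\varepsilon=\alpha-1\to0$, we have $B\ge b_a(\alpha)/O(\sqrt{\log(1/\varepsilon)})$ for fixed $a>0$, and $B\ge b_0(\alpha)/O(\log(1/\varepsilon))$ for $a=0$.*

Table 1 shows how much the choice of discount matters.

| | $\alpha=2$ | $\alpha=1.5$ | $\alpha=1.1$ |
|---|---|---|---|
| $\sqrt t$ | 4.2 | 19 | $6.4\cdot10^3$ |
| $\ln(1+t)$ | 1024 | 59049 | $2.6\cdot10^{10}$ |

Table 1: The exponential term $b_a(\alpha)^\ell$ for ten classes. Polynomial factors in $\ell$ are omitted.

## 2 Linear bounds on cooperative costs

A *line above $g$* is an affine function $L\ge g$ on $[0,\infty)$. Given a line $L_i$ above each $g_i$, one class-wise graph cut with their slopes returns a cut $C$ with

$$E(C)\le t_0^*+\sum_iL_i(t_i^*).\tag{4}$$

It therefore suffices to find lines that are nearly tight at the single unknown point $t^*$.

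### 2.1 Intercepts and a rough estimate

For $u>0$, let $L_{i,u}$ be the line above $g_i$ with intercept $u$ and the smallest slope. Let $u_i^*\in[0,g_i(t_i^*)]$ be the intercept of a supporting line at $t_i^*$, and put $u_i^*=0$ if $t_i^*=0$. Raising the intercept cannot raise the required slope, so

$$L_{i,u}(t_i^*)\le g_i(t_i^*)+u-u_i^*\qquad\text{if }u\ge u_i^*.\tag{5}$$

**Lemma 1.** *With $O(\log|\mathcal E|)$ min-cuts one can find a cut whose cost $U$ satisfies $E^*\le U\le(2\ell+1)E^*$.*

*Proof.* The cost is monotone and subadditive. Hence a min-cut for the weights $E(\{e\})$ has cost $U_0\le|\mathcal E|E^*$, as in [1]. If $U_0=0$ we are done.

Otherwise, try the common intercepts $u=2^{-j}U_0$ for $0\le j\le\lceil\log_2|\mathcal E|\rceil$. One of them lies in $[E^*,2E^*]$. By (4) and (5), its cut costs at most $E^*+\ell u$. □

In Section 3 we may therefore assume $E^*>0$.

### 2.2 Where the base comes from

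Let $g(t)=t^a$ with $0<a<1$, and put

$$\beta=\frac a{1-a},\qquad r=\frac1{1-a},\qquad c=(1-a)a^\beta.$$

The tangent of slope $\lambda>0$ has intercept $g^\circ(\lambda)=c\lambda^{-\beta}$. Define a measure on $[0,\infty)$, with a unit atom at zero, by

$$\nu=\delta_0+\sum_{j\ge1}\frac{c^j\,\tau^{j\beta-1}}{j!\,\Gamma(j\beta)}\,d\tau .$$

**Lemma 2.** *For $\lambda>0$ and $\alpha>1$,*

$$\int e^{-\lambda\tau}d\nu=e^{g^\circ(\lambda)},\qquad \int e^{-\alpha\tau^a}d\nu=b_a(\alpha).$$

*Under the probability measure $e^{-\alpha\tau^a}d\nu/b_a(\alpha)$, we have $(\alpha-1)\,\mathbb E\,\tau^a\le1$.*

*Proof.* Termwise integration gives the first identity. It turns the second integral into $\sum_{j\ge0}\binom{rj}{j}(c\alpha^{-r})^j$. The generalized binomial series [9, Section 5.4] satisfies

$$\sum_{j\ge0}\binom{rj}{j}\big(y(1-y)^{r-1}\big)^j=\frac1{1-ry}\qquad(0\le y<1/r).$$

Take $b=b_a(\alpha)$ and $y=(1-a)(1-1/b)$. By (2), $y(1-y)^{r-1}=c\alpha^{-r}$, so the sum is $b$.

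For the last claim, differentiating (2) gives

$$\mathbb E\,\tau^a=-\frac{d\ln b}{d\alpha}=\frac1{\alpha D},\qquad D=\frac{1-a}{(b-1)(ab+1-a)}.$$

By (2) and the weighted AM–GM inequality,

$$\alpha\le(1-a)\frac b{b-1}+a\frac{ab}{ab+1-a}=1+D.$$

Thus $(\alpha-1)\mathbb E\,\tau^a\le1/\alpha$. □

## 3 Optimization Algorithm

Algorithm 1 shows the procedure for the square root. Other discounts change only the distribution of the lines. If one round succeeds with probability $p$, then $O(1/p)$ rounds suffice. The rounds are independent and can run in parallel.

> **Algorithm 1: Random bound minimization for $g(t)=\sqrt t$**
>
> **Input:** graph, classes, factor $\alpha$, number of rounds $N$
>
> 1. Compute $U$ by Lemma 1.
> 2. Repeat $N$ times:
>    - draw $x$ uniformly from the unit sphere in $\mathbb R^\ell$;
>    - draw $\rho$ uniformly from $[0,2\sqrt{\alpha U}]$ and set $u_i=\rho^2x_i^2$;
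>    - find a min-cut for the slopes $\lambda_i=1/(2u_i)$.
> 3. Return the cut of smallest cost $E$ found.

### 3.1 Arbitrary discounts

*Proof of Theorem 1, part 1.* Draw $\sigma$ uniformly from $[0,\alpha U]$. Then draw intercepts $u$ uniformly from the simplex $\{u\ge0:\sum_iu_i=\sigma\}$. Let $S=\sum_iu_i^*\le E^*$. With probability $(\alpha-1)E^*/(2\ell\alpha U)$,

$$\Big(1-\frac1{2\ell}\Big)(\alpha-1)E^*\le\sigma-S\le(\alpha-1)E^*.$$

For such $\sigma$, the probability that $u_i\ge u_i^*$ for all $i$ is

$$(1-S/\sigma)^{\ell-1}\ge\tfrac12(1-1/\alpha)^{\ell-1}.$$

In that event, (4) and (5) bound the cost by $E^*+\sigma-S\le\alpha E^*$. A round thus succeeds with probability at least $b_0(\alpha)^{-\ell}/(4\ell(2\ell+1))$. □

### 3.2 The square root

The tangents to $\sqrt t$ are the lines $t/(2u)+u/2$. The following lemma is the symmetry mentioned in the introduction.

**Lemma 3.** *Let $v\in[0,\infty)^d$ and $V=\sum_iv_i$. If $x$ is uniform on the unit sphere in $\mathbb R^d$, then $\sum_iv_i^2/x_i^2$ has the same distribution as $V^2/x_1^2$.*

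*Proof.* Assume $V>0$, and let $G$ be a standard Gaussian vector. For $z\ge0$ we have $\mathbb E\exp(-zv_i^2/(2G_i^2))=e^{-v_i\sqrt z}$. By independence, $\sum_iv_i^2/G_i^2$ and $V^2/G_1^2$ have the same Laplace transform, and hence the same law.

Write $G=Rx$, where $R=\|G\|$ is independent of $x$, and take logarithms. Both sides then contain the independent summand $-\ln R^2$. Its characteristic function is $2^{-iz}\Gamma(d/2-iz)/\Gamma(d/2)$, which has no zeros, so the summand can be cancelled. □

**Lemma 4.** *Let $1\le d\le\ell$ and $v\in[0,\infty)^d$ with $V=\sum_iv_i\le E^*$. Draw $u$ as in Algorithm 1, in dimension $d$. With probability $\Omega(\ell^{-3/2}b_{1/2}(\alpha)^{-d})$,*

$$\sum_i\Big(\frac{v_i^2}{2u_i}+\frac{u_i}2\Big)\le V+(\alpha-1)E^*.\tag{6}$$

*Proof.* Let $b=b_{1/2}(\alpha)$. Define $\alpha_0\in(1,\alpha)$ by $1-\alpha_0^{-2}=(1-\frac1{2d})b^{-2}$. Then $\alpha_0\le\alpha(1+\frac1{2db^2})^{-1/2}$, and so

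$$\alpha-\alpha_0\ge\frac{\alpha}{8db^2}.$$

By Lemma 3, the event $\sum_iv_i^2/x_i^2\le\alpha_0^2V^2$ is at least as likely as $x_1\ge1/\alpha_0$. This cap projects onto a $(d-1)$-dimensional ball of radius $\sqrt{1-\alpha_0^{-2}}$. If $\omega_d$ is the volume of the unit ball, the cap therefore has probability at least

$$\frac{\omega_{d-1}}{d\,\omega_d}\,(1-\alpha_0^{-2})^{(d-1)/2}=\Omega\big(d^{-1/2}b^{-(d-1)}\big).$$

Put $\rho_0=\sqrt{\alpha_0V}$ and $\Delta=\sqrt{\alpha E^*/(16db^2)}$. Independently of $x$, the radius $\rho$ lies in $[\rho_0,\rho_0+\Delta]$ with probability $\Delta/(2\sqrt{\alpha U})=\Omega(1/(\ell b))$.

When both events occur, the left side of (6) is at most

$$\alpha_0V+\tfrac12\big(\rho-\rho_0^2/\rho\big)^2\le\alpha_0V+2\Delta^2\le\alpha_0V+(\alpha-\alpha_0)E^*.$$

Since $V\le E^*$, this implies (6). □

Part 2 of Theorem 1 follows from (4) and Lemma 4 with $v_i=\sqrt{t_i^*}$.

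**Thresholds.** In [1], a class costs $t$ up to a threshold $\theta_i$ and $\theta_i+\sqrt{t-\theta_i}$ beyond it. Suppose the class weights and thresholds are integers. This cost is concave on the integers, so Lemma 1 applies to its linear interpolation.

Enumerate the set $I$ of classes with $t_i^*>\theta_i$. Outside $I$, use the line $t$. Inside $I$, use $\theta_i+(t-\theta_i)/(2u_i)+u_i/2$, which is an upper bound when $u_i\ge1/2$. Apply Lemma 4 with $v_i=\sqrt{t_i^*-\theta_i}\ge1$. Replacing $u_i$ by $\max\{u_i,1/2\}$ only lowers the left side of (6). Summing over $I$, we see that $O(\ell^{3/2}(1+b_{1/2}(\alpha))^\ell)$ rounds suffice for the thresholded model.

### 3.3 Other powers

*Proof of Theorem 1, part 3.* Write $b=b_a(\alpha)$ and $V=\sum_i(t_i^*)^a$. By adding empty classes, we may assume that $\ell$ is large. All constants may depend on $a,\alpha,\eta$.

If $V\le(\alpha-1)E^*/(2\ell)$, then by (5) any common intercept between $(\alpha-1)E^*/(2\ell)$ and twice that value succeeds. Given $U$, it takes $O(\log\ell)$ trials to hit this range. We may thus assume that $V$ is known within a factor $O(\ell^2)$.

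*The distribution.* Let $\Lambda$ be a positive stable variable with $\mathbb Ee^{-\tau\Lambda}=e^{-\alpha\tau^a}$ [10]. Lemma 2 and Tonelli's theorem give $\mathbb Ee^{g^\circ(\Lambda)}=b$. Let $Q$ have density $e^{g^\circ(\Lambda)}/b$ relative to the stable law.

At scale $s>0$, draw $\Lambda_1,\dots,\Lambda_\ell$ independently from $Q$ and use the tangents $L_i$ of slopes $s^{1/\beta}\Lambda_i$. Put

$$y_i=s(t_i^*)^a,\qquad Z_y(\Lambda)=\alpha y-y^{1/a}\Lambda-g^\circ(\Lambda).$$

Then $Z:=\sum_iZ_{y_i}(\Lambda_i)=s\big(\alpha V-\sum_iL_i(t_i^*)\big)$, so the round succeeds if $Z\ge0$.

*A change of measure.* Let $P_y$ have density $\exp(\alpha y-y^{1/a}\Lambda)$ relative to the stable law. Then $dP_y/dQ=b\,e^{Z_y}$. Under $P_y$, the variable $y^{1/a}\Lambda$ has mean $a\alpha y$ and variance $a(1-a)\alpha y$. For $p>0$,

$$\mathbb E_y\Lambda^{-p}=\frac1{\Gamma(p)}\int_0^\infty z^{p-1}\exp\big(-\alpha((y^{1/a}+z)^a-y)\big)\,dz,$$

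which is finite and continuous for $y\ge0$. Substitute $z=y^{1/\beta}z'$. Since $y((1+z'/y)^a-1)$ increases to $az'$, dominated convergence gives $y^{-p/\beta}\,\mathbb E_y\Lambda^{-p}\to(a\alpha)^{-p}$ as $y\to\infty$. Taking $p=\beta$ and $p=2\beta$ shows that

$$Z_y/y\ \to\ \kappa:=(1-a)(\alpha-\alpha^{-\beta})>0\quad\text{in mean square}.\tag{7}$$

Hence $e(y)=\mathbb E_yZ_y$ is continuous and satisfies $\kappa y/2-O(1)\le e(y)\le(\alpha-1)y$. The upper bound holds because tangents lie above $g$. Continuity and (7) also give

$$\sup_{y\ge0}\frac{|e((1+\gamma)y)-e(y)|}{1+y}\to0\quad\text{as }\gamma\to0.\tag{8}$$

*The scale.* Fix a small $\zeta>0$ and let $F(s)=\sum_ie(y_i)$. We have $F(s)<\zeta\ell$ when $sV/\ell$ is below some constant, and $F(s)\ge\ell$ when it is above another. By (8), a geometric grid with a sufficiently fine constant ratio contains an $s=\Theta(\ell/V)$ with $\zeta\ell\le F(s)\le2\zeta\ell$. Only $O(\log\ell)$ grid points need to be tried.

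At this scale, $\sum_iy_i=O(\ell)$. By (7), for every $\xi>0$ we have $\mathrm{Var}_yZ_y\le O_\xi(1)+\xi y^2$. So $Z$ has variance $o(\ell^2)$ under $\prod_iP_{y_i}$. By Chebyshev's inequality, $0\le Z\le3\zeta\ell$ with probability at least $1/2$ under this measure. Changing back to $Q$, a round succeeds with probability at least $\frac12b^{-\ell}e^{-3\zeta\ell}$. Choose $\zeta$ with $be^{3\zeta}<b+\eta$. □

## 4 Lower bounds

Throughout this section, $g$ is the discount of order $a$. A *bundle* with profile $t$ consists of parallel edges, one of weight $t_i$ in each $S_i$.

### 4.1 A hard distribution

Both lower bounds use a random class weight that no line predicts well.

**Lemma 5.** *Let $\alpha>1$ and $0<\eta\le1$. For every sufficiently small $s>0$ there is a finitely supported distribution $\pi$ on the nonnegative integers, with rational probabilities, such that $T\sim\pi$ satisfies*

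$$\mathbb E\,e^{s(\alpha g(T)-L(T))}\le\frac{1+\eta}{b_a(\alpha)}\quad\text{for every line $L$ above }g,\tag{9}$$

*and $s(\alpha-1)\,\mathbb E\,g(T)\le2$.*

*Proof.* Write $b=b_a(\alpha)$. We first allow infinite support.

For $a>0$, draw $\tau$ from the probability measure of Lemma 2 and set $T=\lceil s^{-1/a}\tau\rceil$. Then $sg(T)\le\tau^a+s$. Also, $sL(T)\ge sL(s^{-1/a}\tau)\ge\lambda\tau+g^\circ(\lambda)$ for some $\lambda>0$ depending only on $L$. By Lemma 2, the expectation in (9) is at most $e^{\alpha s}/b$.

For $a=0$, draw $v\ge0$ from the probability measure $b^{-1}e^{-\alpha v}(\delta_0+e^v\,dv)$, under which $(\alpha-1)\mathbb Ev=1/\alpha$. Set $T=\lceil e^{v/s}\rceil-1$, so that $sg(T)\le v+s$. Every line above $g$ dominates a tangent $u/s-1+(1+t)e^{-u/s}$ with $u\ge0$. Hence

$$sL(T)\ge u-s+se^{(v-u)/s}.$$

The measure $\delta_0+e^v\,dv$ gives $[0,u]$ mass $e^u$. For $v=u+z>u$, use $se^{z/s}\ge z^2/(2s)$. The expectation in (9) is then at most

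$$\frac{e^s}{b}\Big(1+\int_0^\infty e^{z-z^2/(2s)}dz\Big).$$

In both cases, small $s$ gives the bounds $(1+\eta/3)/b$ and $3/2$ for the two quantities in the lemma. Finally, choose a finitely supported rational distribution $\pi$ that is pointwise at most $1+\eta/3$ times the law of $T$. □

### 4.2 Class-wise algorithms

*Proof of Theorem 2.* Apply Lemma 5 with $\eta=1/\ell$ and $s\le\min\{1/(\ell+3),\,1/(2\alpha-2)\}$. Write $b=b_a(\alpha)$.

*The hidden cut.* Draw $T_1,\dots,T_\ell$ independently from $\pi$ and let $G=\sum_ig(T_i)$. By Markov's inequality, $s(\alpha-1)G\le4\ell$ with probability at least $1/2$. So for some integer $j$, the event $\lceil s(\alpha-1)G\rceil=j$ has probability at least $1/(8\ell+2)$. Condition on this event, and put $G_0=j/(s(\alpha-1))$. The hidden profile

$$p=(\lfloor G_0-G\rfloor,T_1,\dots,T_\ell)$$

has cost between $G_0/2$ and $G_0$. We reveal $G_0$ to the algorithm.

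*The other cuts.* Let $A=\alpha G_0+1$, and choose an integer $M$ with $\min\{M,g(M)\}\ge A$. Let $\mathcal B$ be the set of integer profiles in $[0,M]^{\ell+1}$ of cost at least $A$. Connect the bundles for $\mathcal B\cup\{p\}$ in series. The minimal cuts are the bundles, and only $p$ is $\alpha$-approximate. Ties are broken in favor of $\mathcal B$, in a fixed order.

Let $A'=A+\ell+1$. Every real profile of cost at least $A'$ dominates a member of $\mathcal B$. To see this, round down, which loses at most one per coordinate in cost, and then cap the coordinates at $M$.

*One query.* Fix slopes $\lambda$, with $\lambda_0=1$, and let

$$z=\inf\{\lambda\cdot t:\ t\ge0,\ E(t)\ge A'\}.$$

The query can return $p$ only if $\lambda\cdot p<z$, so assume $z>0$. The program defining $z$ is convex and strictly feasible. By Lagrange duality there is $\mu\ge0$ with

$$\lambda\cdot t-\mu(E(t)-A')\ge z\qquad\text{for all }t\ge0.$$

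Taking $t=0$ shows that $\mu>0$. Thus $L(t)=A'+(\lambda\cdot t-z)/\mu$ is an affine upper bound on $E$. Since $E$ is separable, $L(t)\ge t_0+\sum_iL_i(t_i)$ for some lines $L_i$ above $g$. These lines do not depend on $p$.

If the query returns $p$, then $L(p)<A'$. This gives $\sum_iL_i(T_i)<(\alpha-1)G_0+G+\ell+3$, and therefore

$$s\Big(\alpha G-\sum_iL_i(T_i)\Big)>-s(\alpha-1)(G_0-G)-s(\ell+3)\ge-2.$$

By (9) and Markov's inequality, this has probability at most $e^3b^{-\ell}$ before conditioning. After conditioning, the probability is at most $e^3(8\ell+2)b^{-\ell}$.

*Many queries.* Fix the algorithm's random choices. Until $p$ is returned, the queries form a fixed sequence. By a union bound, success with probability $2/3$ requires $\Omega(b^\ell/\ell)$ of them. □

### 4.3 Arbitrary algorithms

An algorithm that sees the graph could simply read off the hidden bundle. We now make the cheap profile encode a satisfying assignment of a formula. Lemma 5 supplies the code.

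**Lemma 6.** *Fix $\alpha'>1$ and $1<b'<b_a(\alpha')$. There are constants $\mu>0$ and $d_0$ such that the following holds for large multiples $d$ of $d_0$ and all $M\le(b')^d$. In expected time $M\,\mathrm{poly}(d)$ one can sample $M$ codewords $T\in\mathbb N^d$ with bounded entries such that*

1. *every codeword has $\sum_jg(T_j)=d\mu$;*
2. *with probability at least $0.99$, for all lines $L_1,\dots,L_d$ above $g$, only $O(d^2)$ codewords, counted with multiplicity, satisfy $\sum_jL_j(T_j)\le\alpha'd\mu$.*

*Proof.* Apply Lemma 5 to $\alpha'$, with $(1+\eta)/b_a(\alpha')<1/b'$. Let $\mu=\mathbb Eg(T)$. It is positive, since $T\equiv0$ would violate (9). Let $d_0$ be a common denominator of the probabilities of $\pi$.

Each codeword is an independent, uniformly random arrangement of $d$ symbols whose frequencies are exactly $\pi$. This gives property 1. A sample from $\pi^d$ has these frequencies with probability at least $(d+1)^{-|\operatorname{supp}\pi|}$. So for fixed lines and large $d$, (9) and Markov's inequality show that the halfspace in property 2 has probability at most $(b')^{-d}\le1/M$.

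To handle all lines at once, we use double sampling [11]. Suppose such a halfspace contains at least $H$ codewords. With probability at least $2/3$, it contains at most two points of a second, independent sample of size $M$.

Halfspaces cut out at most $(2M+1)^{d+1}$ subsets of the two samples. Pair the samples and swap each pair at random. A fixed subset ends with at least $H$ points in the first sample and at most two in the second with probability at most $(M+1)^22^{2-H}$. The failure probability is thus at most $\frac32(2M+1)^{d+3}2^{2-H}$, and $H=O(d^2)$ suffices. □

*Proof of Theorem 3.* Suppose (3) fails for some $\alpha'$, and let $C$ be the degree of the polynomial in the running time. We may assume $B>1$. Choose $b'\in(1,b_a(\alpha'))$, a rational $\theta<(\alpha'-\alpha)/(\alpha'-1)$ and $\delta>0$ with

$$\ln B\le(1-3\delta)\,\theta\ln b'.$$

The choice of $\theta$ implies $\theta+(1-\theta)\alpha'>\alpha$. Choose integers $K$ and $J=\theta K\ge C/\delta$.

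We solve $k$-SAT for any fixed $k$. The sparsification lemma [8] writes a $k$-CNF formula, in time $2^{\delta n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\delta n}$ $k$-CNF formulas with $O(n)$ clauses each. Consider one of them.

*Encoding assignments.* Fix $h$ with $2^h\ge K$. A Reed–Solomon code of length $K$ and dimension $J$ over $\mathbb F_{2^h}$ gives binary $h\times hJ$ matrices $G_1,\dots,G_K$, any $J$ of which stack to an invertible matrix. Write an assignment as a binary $hJ\times n_0$ matrix $X$, where $n_0=\lceil n/(hJ)\rceil$.

Let $M=2^{hn_0}$, and let $d$ be the least admissible length with $(b')^d\ge M$. Index the codewords $T^Y$ of Lemma 6 by binary $h\times n_0$ matrices $Y$. We use $K$ blocks of $d$ classes each, so $\ell=Kd$. The assignment $X$ will have profile $T^{G_iX}$ in block $i$.

*Testing the clauses.* We adapt the protocol of Aaronson and Wigderson [12]. Repeating clauses and literals if necessary, arrange the clauses in a $q\times q$ array with $q=O(\sqrt n)$ and exactly $k$ literals per clause. Let $\mathbb F$ be the field of size $2^{\lceil\log^2n\rceil}$, and fix distinct $\xi_1,\dots,\xi_q\in\mathbb F$.

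Let $A^X_{y,j}$ be the polynomial of degree less than $q$ whose value at $\xi_x$ is $1$ if literal $j$ of clause $(x,y)$ is false under $X$, and $0$ otherwise. For $\gamma\in\mathbb F^q$, put

$$P_{\gamma,X}(\xi)=\sum_{y=1}^q\gamma_y\prod_{j=1}^kA^X_{y,j}(\xi).$$

Let $\mathcal P$ be the set of polynomials of degree less than $kq$ that vanish at $\xi_1,\dots,\xi_q$. If $X$ satisfies the formula, then $P_{\gamma,X}\in\mathcal P$ for all $\gamma$. Otherwise this holds for at most a $1/|\mathbb F|$ fraction of $\gamma$.

For fixed $\xi$, the values $A^X_{y,j}(\xi)$ consist of $O(\sqrt n\log^2n)$ bits, each an $\mathbb F_2$-affine function of $X$. Up to a constant, each bit is a sum of inner products of the rows of $X$ with fixed vectors. Collect all these vectors as the columns of a binary matrix $R_\xi$. Then $XR_\xi$ has $o(n)$ bits, and

$$P_{\gamma,X}(\xi)=\Pi_{\gamma,\xi}(XR_\xi)$$

for an explicit function $\Pi_{\gamma,\xi}$, defined on all binary matrices $Z$ of that shape.

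*The graph.* A minimal cut of a series-parallel graph cuts every part of a parallel composition and one part of a series composition. We nest the following compositions, from the outside in:

1. in parallel over $\gamma\in\mathbb F^q$;
2. in series over $P\in\mathcal P$;
3. in parallel over $\xi\in\mathbb F$;
4. in series over all matrices $Z$;
5. in parallel over the blocks $i=1,\dots,K$;
6. in series over the options for block $i$.

One option is always a single undiscounted edge, of integer weight $O(d)$ and at least $\alpha'd\mu$. If $\Pi_{\gamma,\xi}(Z)=P(\xi)$, there is also an option for each $Y$ with $YR_\xi=G_iZ$. It is the bundle $T^Y$ on the classes of block $i$.

Finally, divide all weights by $|\mathbb F|^{q+1}$. The profile of a minimal cut in block $i$ is then the average, over $(\gamma,\xi)$, of the unscaled options it chooses. The graph has size $2^{n/J+o(n)}$ and can be built in that time.

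*Satisfiable formulas.* Given a satisfying $X$, choose $P=P_{\gamma,X}$, $Z=XR_\xi$ and $Y=G_iX$ throughout. Block $i$ has profile $T^{G_iX}$, so the cut costs $Kd\mu$.

*Unsatisfiable formulas.* Assume property 2 of Lemma 6, and fix any minimal cut. For each block $i$, choose lines above $g$ whose sum exceeds the discounted cost of that block by at most $1$ at this cut. Let $L^i$ be their sum plus the undiscounted weight in the block. Since $L^i$ is affine, the cut costs at least

$$\mathbb E_{\gamma,\xi}\sum_{i=1}^KL^i(\text{option chosen for }\gamma,\xi,i)\ -\ K.\tag{10}$$

Let $\mathcal L_i=\{Y:L^i(T^Y)\le\alpha'd\mu\}$, a list of size $O(d^2)$. Every option contributes at least $d\mu$ to the sum in (10). An option outside the list contributes at least $\alpha'd\mu$.

Call $X$ a *candidate* if $G_iX\in\mathcal L_i$ for at least $J$ blocks. There are at most $2^K\,O(d^2)^J=n^{O(1)}$ candidates, and they do not depend on $(\gamma,\xi)$. The polynomial $P_\gamma$ chosen by the cut does not depend on $\xi$. No candidate satisfies the formula, so

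$$\Pr_{\gamma,\xi}\big[P_{\gamma,X}(\xi)=P_\gamma(\xi)\text{ for some candidate }X\big]\le n^{O(1)}\,\frac{1+kq}{|\mathbb F|}=o(1).\tag{11}$$

Suppose that, for some $(\gamma,\xi)$, the cut chooses listed options $Y_i$ in $J$ blocks. There is a unique $X$ with $G_iX=Y_i$ in these blocks, and it is a candidate. The equations $G_iXR_\xi=G_iZ$ force $XR_\xi=Z$. Since the options exist, $P_{\gamma,X}(\xi)=\Pi_{\gamma,\xi}(Z)=P_\gamma(\xi)$. This is the event in (11).

So for all but an $o(1)$ fraction of $(\gamma,\xi)$, fewer than $J$ blocks use a listed option. By (10), for large $n$ the cut costs at least

$$(1-o(1))\big(\theta+(1-\theta)\alpha'\big)Kd\mu-K>(\alpha+\Omega(1))Kd\mu.$$

An $\alpha$-approximation therefore decides satisfiability.

*Running time.* We have $\ell\ln b'=(n\ln2)/\theta+O(1)$, so $B^\ell=O(2^{(1-3\delta)n})$. The polynomial factor is at most $2^{\delta n+o(n)}$. Repeat the randomized procedure $O(n)$ times for each of the $2^{\delta n}$ formulas and take majorities. The total time is $2^{(1-\delta)n+o(n)}$ with $\delta$ independent of $k$, contradicting SETH.

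*Pixel grids.* The graph is planar. After subdividing parallel edges, a visibility representation [13] exhibits it, in polynomial time, as a minor of a polynomial-size grid. Give contracted edges a prohibitive undiscounted weight, and give deleted edges weight zero. Tie the two terminal regions to foreground and background with prohibitive data terms. This preserves the optimum and the number of classes. □

*Proof of Corollary 4.* With $\varepsilon=\alpha-1$,

$$\ln b_0(\alpha)=\int_\varepsilon^\infty\frac{dy}{y(1+y)},\qquad\ln b_{1/2}(\alpha)=\int_\varepsilon^\infty\frac{dy}{y(1+y)(2+y)}.$$

The substitution $y\mapsto2y$ shows that doubling $\varepsilon$ divides these integrals by at most $2$ and $4$, respectively. Now take $\alpha'=1+2\varepsilon$ in (3).

For the second claim, expanding (2) gives $b_a(1+\varepsilon)\sim\sqrt{(1-a)/(2a\varepsilon)}$ for $a>0$, while $b_0(1+\varepsilon)\sim1/\varepsilon$. Take $\alpha'=1+\varepsilon\ln(1/\varepsilon)$. The exponent in (3) is $1-1/\ln(1/\varepsilon)$, so $B=\Omega(b_a(\alpha'))$. □

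## 5 Discussion

### 5.1 Scope

Section 3 uses cuts only through linear optimization with nonnegative weights. Theorem 1 therefore also holds for paths, spanning trees and perfect matchings with costs of the form (1).

The lower bounds concern unthresholded discounts and unrestricted weights. The iteration in [1] reweights individual edges, so it lies outside the model of Theorem 2. Theorem 3 has no such restriction, but its base does not equal $b_a(\alpha)$. Whether access to the whole graph permits a smaller base remains open.

### 5.2 Related ideas

The closest algorithms enumerate products of piecewise-linear approximations [3, 4]. It is classical that tangent approximation converges quadratically [14]. For fixed $\ell$, this already gives $\varepsilon^{-\ell/2}$ cuts, up to a factor $O(\log W)^\ell$. What is new here is the exact base at every accuracy, with no dependence on the weights, together with the lower bounds.

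The proofs borrow several ideas. Stable distributions are a standard tool for linearizing sums of powers, notably in sketching [15]. The pairing of random lines with a hard distribution follows the variational method of rate–distortion theory [16]. Esmer et al. [17] determine optimal bases for exponential-time approximation in a different oracle model, for monotone subset problems. Section 4.3 combines code concatenation with the distributed PCP approach of [18, 19].

## 6 Conclusion

For class-wise algorithms, the number of graph cuts needed for a cooperative cut grows as $b_a(\alpha)^\ell$, and independent random bounds attain this rate. Under SETH, arbitrary algorithms face nearly the same rate at high accuracy. The choice of discount thus has a precise computational cost: a factor $1+\varepsilon$ multiplies the number of cuts by about $1/\sqrt{2\varepsilon}$ per class for the square root, and by about $1/\varepsilon$ per class for the logarithm.
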